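# Convergence of a Non-Monotone Splitting Scheme for Investment Models with Singular Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tourin and Zariphopoulou (1994) compute the value function of an investment-consumption model with proportional transaction costs by alternating an explicit upwind step with a Crank–Nicolson step. When the time step is of the order of the mesh size, this scheme is not monotone. We prove that its stationary solutions exist and nevertheless converge, assuming a bound on the consumption rate and a restriction on the ratio of the two mesh sizes. On a fixed rectangle, if the Courant number is below $1/100$ and the Neumann datum is not too large, they converge uniformly to the unique viscosity solution of the truncated Variational Inequality. For any Courant number below one, they converge to the value function when the mesh is refined and then the rectangle and the consumption bound are suitably enlarged. This second result assumes a zero Neumann datum, Merton's finiteness condition, and a non-transaction region inside the first quadrant. The proofs replace monotonicity by a Harnack inequality.

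## 1. Introduction

In this paper we ask whether the algorithm of Tourin and Zariphopoulou (1994) converges with the time steps for which it was designed.

We first recall the model. An investor holds $x_t$ in a bond and $y_t$ in a stock, consumes at rate $c_t\ge0$, and makes cumulative purchases $k_t^+$ and sales $k_t^-$. The holdings satisfy
$$dx_t=(rx_t-c_t)\,dt-(1+\lambda)\,dk^+_t+(1-\mu)\,dk^-_t,\qquad dy_t=by_t\,dt+\sigma y_t\,dW_t+dk^+_t-dk^-_t,$$
where $b>r>0$, $\sigma>0$, $\lambda\ge0$, $0\le\mu<1$ and $\lambda+\mu>0$. The *value function* $u(x,y)$ is the supremum of $E\int_0^\infty e^{-\beta t}U(c_t)\,dt$, with $\beta>0$, over policies that keep the liquidation value nonnegative. The utility $U\in C[0,\infty)\cap C^1(0,\infty)$ is increasing and strictly concave, with $U(0)=0$, $U'(0+)=\infty$ and $U'(\infty)=0$.

The Hamilton-Jacobi-Bellman equation is the Variational Inequality
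$$Fv:=\min\{L_0v,L_1v,L_2v\}=0,\tag{1.1}$$
where
$$L_0v=\beta v-\tfrac12\sigma^2y^2v_{yy}-byv_y-H(x,v_x),\qquad H(x,p)=\sup_{0\le c\le\bar c}\{U(c)+(rx-c)p\},$$
$$L_1v=(1+\lambda)v_x-v_y,\qquad L_2v=-(1-\mu)v_x+v_y .$$
For $u$ itself, $\bar c=\infty$. In the scheme $\bar c$ is finite, since a stability condition for an explicit step bounds the consumption rate in any case.

The algorithm works on a rectangle $[0,\bar x]\times[0,\bar y]$ with a Neumann datum $C$ on the two outer sides. It treats the first-order terms explicitly and the diffusion by the Crank–Nicolson rule. Its authors observe that this allows a time step comparable to the mesh size, and they rest its convergence on monotonicity. These two features exclude each other. The Crank–Nicolson step is monotone only if $\Delta t=O(\Delta y^2)$, and for $\Delta t$ of order $\Delta y$ it almost reverses the sign of a perturbation at a single node.

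Our result is the following. Precise statements are given in Section 3.

THEOREM. *Let $\Delta t,\Delta x,\Delta y$ have fixed ratios, with $4\Delta x\le(1-\mu)\Delta y$, and let the Courant number of the explicit step be less than one. Then the algorithm has fixed points on all fine meshes. These fixed points, and all outputs obtained with a stopping tolerance $o(\Delta t)$, have the following properties.*

*(a) If the Courant number is less than $1/100$, $\bar c\ge r\bar x$ and $0\le C<U'(r\bar x)$, they converge uniformly to the unique viscosity solution of the truncated problem.*

*(b) Assume Merton's finiteness condition, and let the two half-axes lie inside the transaction regions of $u$. If $C=0$, they converge locally uniformly to $u$ when first $\Delta x\to0$, and then $\bar x=\bar y\to\infty$ and $\bar c\to\infty$ with $\bar c=o(\bar x)$.*

We now discuss earlier work. The model was solved for power utilities by Davis and Norman (1990) and by Shreve and Soner (1994). Monotone schemes converge by the theorem of Barles and Souganidis (1991); see Budhiraja and Ross (2007) for transaction costs. Within that theory, the Crank–Nicolson rule requires either a parabolic time step (Barles and Jakobsen (2007)) or a widening stencil (Debrabant and Jakobsen (2013)). Without such a restriction, Pooley, Forsyth and Vetzal (2003) observed numerically that it can converge to a wrong solution of a Bellman equation.

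Several ways around monotonicity are known. Filtered and nearly monotone schemes (Froese and Oberman (2013), Warin (2016), Bokanowski, Picarelli and Reisinger (2018)) have a defect of monotonicity that vanishes with the mesh. Here the defect is as large as the upwind terms themselves. Bokanowski, Picarelli and Reisinger (2021) use energy estimates for backward differentiation schemes and obtain error bounds under regularity assumptions on the solution. Basti and Camilli (2026) derive convergence from a local comparison property, whereas we use no comparison principle between discrete solutions. We know of no earlier convergence proof for a three-point Crank–Nicolson step with $\Delta t$ of order $\Delta y$ in a degenerate Bellman equation with gradient constraints.

Our method is to let the test function touch a nonlinear transform of the discrete solution. The transform is chosen so that it inherits the gradient constraints, and so that contact yields a Harnack inequality, which controls the terms of the wrong sign. The idea is related to the perturbed test functions of Evans (1989), and to the changes of variables used by Hundsdorfer, Ruuth and Spiteri (2003) for multistep methods with negative coefficients.

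The plan is as follows. Section 2 treats the truncated problem, and Section 3 presents the scheme and the two theorems. Section 4 establishes existence, compactness and the supersolution property. Section 5, the main part, establishes the subsolution property. Section 6 completes the proofs, and Section 7 lists what remains open.

## 2. Viscosity solutions

Let $\mathcal D=[0,\bar x]\times[0,\bar y]$, $X^*=(\bar x,\bar y)$, $C\ge0$ and $\bar c<\infty$. We call $\{x=\bar x\}$ and $\{y=\bar y\}$ the *outer sides*. Fix $\kappa\in(1-\mu,1+\lambda)$ and set $\ell=x+\kappa y$, so that $L_1\ell>0$ and $L_2\ell>0$. Test functions are smooth, and contact is relative to $\mathcal D$.

DEFINITION 2.1. A function $v$ is a *subsolution* at $X=(x,y)$ if every $\phi$ touching it from above at $X$ satisfies, at $X$, one of
$$F\phi\le0;\qquad x=\bar x\ \text{ and }\ \phi_x\le C;\qquad y=\bar y\ \text{ and }\ \phi_y\le C.$$
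*Supersolutions* are defined with contact from below and the inequalities reversed. A *solution of the truncated problem* is a continuous function that vanishes at the origin, is a subsolution at all other points, and is a supersolution off the axes.

Thus the axes act as state constraints.

PROPOSITION 2.2. *Let $v_1$ be bounded and upper semi-continuous, and let $v_2$ be continuous, with $v_1(0)\le0\le v_2(0)$. Off the outer sides, let $v_1$ be a subsolution except at the origin, and let $v_2$ be a supersolution except on the axes. Let $\Psi\ge0$ be smooth with $F\Psi>0$ on $\mathcal D$, and put $\tilde v=(1-t)v_2+t\Psi$ with $0<t<1$. Then $v_1\le\tilde v$ in each of the following cases:*

*(a) $v_1<\tilde v$ on the outer sides;*

*(b) the sub- and supersolution assumptions extend to the outer sides, and $\Psi_x,\Psi_y>C$.*

*Proof.* Since $F$ is concave, there is $\epsilon_0>0$ with the following property. A function touching $\tilde v$ from below off the axes has $F\phi\ge\epsilon_0$, unless the contact is on an outer side where, in case (b), the normal derivative is at least $C+2\epsilon_0$.

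Suppose that $m_0=\max(v_1-\tilde v)>0$. Following Soner (1986), we shift away from the axes, setting $\pi X=(1-\epsilon)X+\epsilon X^*$. Let $l=(C+\epsilon_0)(x+y)$, and let $(X,Y)$ maximize
$$(v_1-l)(X)-(\tilde v-l)(Y)-\epsilon^{-4}|\pi X-Y|^4$$
over $\mathcal D\times\mathcal D$. The maximum is at least $m_0-o(1)$, and $|X-Y|=O(\epsilon)$. The continuity of $\tilde v$ then gives $|\pi X-Y|=o(\epsilon)$ and $v_1(X)-\tilde v(Y)\to m_0$. Hence, for small $\epsilon$, $X\ne0$ and $Y$ is off the axes.

The test gradients at $X$ and $Y$ are $(1-\epsilon)p+Dl$ and $p+Dl$, where
$$p=4\epsilon^{-4}|\pi X-Y|^2(\pi X-Y)=o(1/\epsilon).$$
In case (a), neither point is on an outer side. In case (b), the normal component of $p$ is nonnegative if $X$ is on an outer side, and nonpositive if $Y$ is. This excludes the Neumann alternatives.

The two gradients differ by $o(1)$, so $L_1$ and $L_2$ are positive at $X$. Therefore $L_0\le0$ at $X$ and $L_0\ge\epsilon_0$ at $Y$, for the jets given by Theorem 3.2 of Crandall, Ishii and Lions (1992). The Hessian of the penalty is $o(\epsilon^{-2})$. Thus, with $y,y'$ the heights of $X,Y$, the difference of the second-order terms is at most
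$$o(\epsilon^{-2})\,|(1-\epsilon)y-y'|^2+o(1)=o(1).$$
The first-order terms differ by $O(\epsilon)(1+|p|)=o(1)$. Subtracting, we get $\beta m_0\le-\epsilon_0$, a contradiction. ∎

## 3. Numerical scheme

The nodes are $(x_i,y_j)=(i\Delta x,j\Delta y)$, for $0\le i\le M$ and $0\le j\le J$, and they cover $\mathcal D$. We write $h=\Delta x$ and $\tau=\Delta t$. The ratios $\Delta y/h$ and $\tau/h$ stay fixed as $h\to0$. With $D^\pm$ the one-sided difference quotients, put
$$g_1V=(1+\lambda)D_x^-V-D_y^+V,\qquad g_2V=-(1-\mu)D_x^+V+D_y^-V,$$
$$GV=\max_{0\le c\le\bar c}\{U(c)+(rx-c)^+D_x^+V-(rx-c)^-D_x^-V\},\qquad gV=GV+byD_y^+V-\beta V .$$

The *explicit step* is $EV=V+\tau gV$ at interior nodes, with $EV=V$ on the $x$-axis. Its *Courant number* is
$$\nu(x,y)=\frac{\tau}{\Delta x}\max_{0\le c\le\bar c}|rx-c|+\frac{\tau}{\Delta y}\,by .$$
We always assume that $\nu<1$ on $\mathcal D$, so that $E$ is monotone for small $h$.

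Next, let $A=\frac12\sigma^2y^2D_y^+D_y^-$ and $B=\frac\tau2A$. Thus
$$(B\xi)_j=\alpha_j(\xi_{j+1}-2\xi_j+\xi_{j-1}),\qquad \alpha_j=\tfrac14\sigma^2\tau j^2 .$$
On each column, $Z=\mathcal RW$ denotes the solution of
$$Z-BZ=W\quad(0<j<J),\qquad Z_0=W_0,\qquad D_y^-Z_J=C,$$
and $R$ denotes the linear part of $\mathcal R$, obtained for $C=0$. The *Crank–Nicolson step*, with these boundary conditions on its input and output, maps $W$ to $2\mathcal RW-W$.

One iteration of the algorithm replaces $V$ at interior nodes by
$$\max\{V-\tau g_1V,\ V-\tau g_2V,\ 2\mathcal REV-EV\}.$$
It replaces $V$ by $V-\tau g_1V$ on the $x$-axis and by $V-\tau g_2V$ on the $y$-axis, and then imposes
$$V_{00}=0,\qquad D_x^-V_{Mj}=C\ \ (j\ge1),\qquad D_y^-V_{iJ}=C\ \ (i\ge1).\tag{3.1}$$
Define
$$SV=\tau^{-1}(V+EV-2\mathcal REV)=-A\,\mathcal REV-gV.\tag{3.2}$$

We call $V$ an *$\eta$-solution* if (3.1) holds and
$$|\min\{g_1V,g_2V,SV\}|\le\eta\ \text{ inside},\qquad |g_1V_{i0}|\le\eta\ \ (i\ge1),\qquad |g_2V_{0j}|\le\eta\ \ (j\ge1).\tag{3.3}$$
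Fixed points are $0$-solutions. An iterate that passes the stopping test with tolerance $\eta\tau$ is an $\eta$-solution.

To see the lack of monotonicity, let $c$ be the maximizer in $GV_{ij}$. The derivative of $SV_{ij}$ with respect to the upwind value $V_{i\pm1,j}$ is
$$(1-2R_{jj})\,|rx_i-c|/\Delta x .$$
Monotonicity requires this to be nonpositive. But at a fixed positive height, $R$ averages over about $h^{-1/2}$ rows, and $R_{jj}\to0$.

In both theorems we assume
$$4\Delta x\le(1-\mu)\Delta y,\tag{3.4}$$
and $V^h$ denotes any family of $\eta_h$-solutions with $\eta_h\to0$. Such families exist by Proposition 4.2.

THEOREM 3.1. *Assume that $\nu<1/100$ on $\mathcal D$ and that*
$$\bar c\ge r\bar x,\qquad 0\le C<U'(r\bar x).\tag{3.5}$$
*Then the truncated problem has a unique solution, and $V^h$ converges to it uniformly on $\mathcal D$.*

In particular, the limit does not depend on $\tau/h$.

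THEOREM 3.2. *Assume that $U(c)\le K(1+c)^\gamma$ for some $K$ and some $\gamma\in(0,1)$ with*
$$\beta>\beta_\gamma:=\gamma r+\frac{\gamma(b-r)^2}{2\sigma^2(1-\gamma)} .$$
*Assume that $u$ is constant in the direction $(-1-\lambda,1)$ near each point of the positive $x$-axis, and in the direction $(1-\mu,-1)$ near each point of the positive $y$-axis. For each $\Lambda$, take $\mathcal D=[0,\Lambda]^2$, $C=0$, and any ratios satisfying (3.4) and $\nu<1$. Let $\bar c=\bar c_\Lambda\to\infty$ with $\bar c_\Lambda/\Lambda\to0$. Then, for every compact subset $\mathcal K$ of the closed quadrant,*
$$\lim_{\Lambda\to\infty}\ \limsup_{h\to0}\ \max_{\mathcal K}|V^h-u|=0 .$$

The assumption on the axes is the one under which the algorithm was proposed.

## 4. Basic properties of the discrete solutions

In this section we use only $\nu<1$. The letter $K$ denotes constants independent of $h$. A relation holds *near* a point $\hat X=(\hat x,\hat y)$ if it holds, for small $h$, along every sequence of nodes tending to $\hat X$.

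LEMMA 4.1. *(i) $R$ is a stochastic matrix, and $R_{j0}\le\sigma^2\tau/2$ for $j\ge1$.*

*(ii) For smooth $\phi$,*
$$\mathcal R\phi\le\phi+\tfrac\tau4\sigma^2y^2\phi_{yy}+O(\tau^2),$$
*uniformly on compact sets of $x$ where $\phi_y(x,\bar y)>C$. Equality holds on $\mathcal D$ if $\phi_y=C$ in a neighborhood of the top side. Moreover, $R\xi-\xi\to0$ uniformly for continuous $\xi$.*

*(iii) Let $0<\hat y<\bar y$. If $\xi=O(1/h)$ and $\xi-B\xi\ge-o(1)$ near $\hat X$, then $\xi\ge-o(1)$ near $\hat X$.*

*(iv) Let $0<\hat y<\bar y$, $X_h=(x_h,y_h)\to\hat X$ and $a,s>0$. On the column of $X_h$, set $\zeta=2(y-y_h)/(\sigma y_h\sqrt\tau)$. The following implications hold, all relations being understood uniformly for bounded $\zeta$.*

*If $\xi\ge0$ and $a\xi-B\xi\ge0$, then*
$$\xi\ge\big(e^{-\sqrt a|\zeta|}-o(1)\big)\,\xi(X_h).\tag{4.1}$$
*If $\xi\ge-o(1)$ and $a\xi-B\xi\ge(e^{-s|\zeta|}-o(1))\Gamma_h-o(1)$ with $\Gamma_h\ge0$, then*
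$$\xi(X_h)\ge\Big(\frac1{\sqrt a\,(\sqrt a+s)}-o(1)\Big)\Gamma_h-o(1).\tag{4.2}$$

*Proof.* (i) The maximum principle shows that $R$ is stochastic, and that among $j\ge1$ the entry $R_{j0}$ is largest at $j=1$. There the equation gives $R_{10}\le2\alpha_1$.

(ii) The function $\xi=\phi+\frac\tau4\sigma^2y^2\phi_{yy}$ satisfies $\xi-B\xi=\phi+O(\tau^2)$ and $\xi_0=\phi_0$. Its slope at the top is at least $C$ in the first case and equal to $C$ in the second. The maximum principle gives both assertions. The last one follows by taking $C=0$ and using density.

(iii) On $|y-y_h|\le h^{1/3}$, compare with a multiple of $\cosh((y-y_h)/(K\sqrt h))$. For large $K$, this function is a supersolution of $\xi-B\xi=0$. The end values contribute $O(h^{-1}e^{-h^{-1/6}/K})$.

(iv) In the variable $\zeta$, the mesh size tends to zero, and $B$ is $1+o(1)$ times the usual second difference quotient. Compare $\xi$ with the solution of the discrete Dirichlet problem on $0\le\pm\zeta\le n$ for (4.1), and on $|\zeta|\le n$ for (4.2), with zero data at $|\zeta|=n$. Let $h\to0$ and then $n\to\infty$. The constant in (4.2) is the integral of $e^{-s|\zeta|}$ against the Green function $e^{-\sqrt a|\zeta|}/(2\sqrt a)$. ∎

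By (i) and (ii), at interior nodes,
$$\mathcal RE\phi\le\phi+\tau\big(\tfrac14\sigma^2y^2\phi_{yy}+g\phi\big)+o(\tau)\tag{4.3}$$
in the first case of (ii). In the second case equality holds, and hence $S\phi=L_0\phi+o(1)$ uniformly.

PROPOSITION 4.2. *(i) All first difference quotients of an $\eta$-solution are at least $-K\eta$.*

*(ii) Let $q=\min\{\frac12,\frac\beta{4b}\}$ and $\phi=\epsilon+k\ell^q$ with $\epsilon,k>0$. Suppose that, away from the origin, $\phi_x,\phi_y>C$ and $U(c)-c\phi_x\le\beta\epsilon/8$ for all $c\in[0,\bar c]$. Then every $\eta$-solution satisfies $V<\phi$, provided $h$ and $\eta$ are small.*

*(iii) For small $h$, a $0$-solution exists.*

For every $\epsilon$, the hypothesis of (ii) holds if $k$ is large. If $C=0$ and $\epsilon=8U(\bar c)/\beta$, it holds for every $k>0$.

*Proof.* (i) We use the inequalities
$$(1+\lambda)D_x^+V_{ij}\ge D_y^+V_{i+1,j}-\eta,\qquad D_y^+V_{ij}\ge(1-\mu)D_x^+V_{i,j+1}-\eta$$
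alternately, moving up the diagonal until we reach an edge on which (3.1) prescribes the quotient $C\ge0$. Since $(1-\mu)/(1+\lambda)<1$, the errors add up to at most $K\eta$.

This covers all edges except those along the outer sides and those at the corners $(0,J)$ and $(M,0)$. Along the outer sides, (3.1) makes each quotient equal to that of a parallel edge already treated. At $(0,J)$, the value is, up to $K\eta h$, a convex combination of $V_{0,J-1}$ and $V_{1J}$, and we know that $V_{1J}\ge V_{0,J-1}-K\eta h$. The corner $(M,0)$ is treated in the same way.

(ii) By concavity, forward differences of $\phi$ are at most its derivatives, and backward differences are at least its derivatives. Hence $g_1\phi$ and $g_2\phi$ are bounded below by a positive constant.

Suppose that $V-\phi$ has a maximum $\varsigma\ge0$ at a node $X$, and let $\phi'=\phi+\varsigma$. By (3.1), $X$ is neither the origin nor a Neumann node. Wherever they are defined at $X$, we have $g_iV\ge g_i\phi>\eta$. So $X$ is interior and $SV(X)\le\eta$. By (i), the choice $c=0$ gives $EV\ge(1-\beta\tau)V-K\eta\tau$. Therefore
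$$(2-\beta\tau)V\le2\mathcal REV+K\eta\tau\quad\text{at }X.\tag{4.4}$$

On the rows $j\ge1$,
$$EV\le E\phi'\le(1-\tfrac34\beta\tau)\phi'+\tfrac18\beta\epsilon\tau .$$
The right side is concave in $y$ and has slope at least $C$ at the top, so $\mathcal R$ does not increase it. On the row $j=0$, this bound may fail by $\beta\tau\phi'$, which contributes $O(\tau^2)\phi'(X)$ by Lemma 4.1(i). Thus (4.4) yields
$$(\tfrac12\beta-O(\tau))\,\phi'(X)\le\tfrac14\beta\epsilon+K\eta .$$
This is impossible because $\phi'\ge\epsilon$.

(iii) Take as unknowns the values at the nodes other than the origin with $i<M$ and $j<J$. The remaining values are determined by (3.1) and by the equations at the two corners. Let $\Xi V$ be the expression that must vanish in (3.3), and let $\phi$ be as in (ii). By Brouwer's theorem, the map
$$V\mapsto\min\{\phi,\max\{-1,V-\Xi V\}\}$$
has a fixed point. It satisfies $\Xi V\ge0$ where $V<\phi$, and $\Xi V\le0$ where $V>-1$.

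We have $V\le\phi$ at all nodes, so $g_iV\ge g_i\phi>0$ where $V=\phi$. Hence all the inequalities used in (i) hold with $\eta=0$, and $V\ge V_{00}=0$. It follows that $\Xi V\le0$ everywhere. The proof of (ii) now gives $V<\phi$, and so $\Xi V=0$. ∎

From now on we write $V=V^h$ and $\eta=\eta_h$.

PROPOSITION 4.3. *Every sequence $h\to0$ has a subsequence along which $V$ converges, locally uniformly in $\mathcal D\setminus\{X^*\}$, to a function $v\ge0$ that is continuous on $\mathcal D$. Moreover, $v(0)=0$, $V\ge v(X^*)-o(1)$ near $X^*$, and $v$ is a supersolution off the axes.*

*Proof. Compactness.* The functions $V$ are bounded and, up to $o(1)$, nondecreasing in each variable. A subsequence therefore converges to a nondecreasing function $v$ at its interior points of continuity, hence almost everywhere. Since
$$V-o(1)\le EV\le V(x+\Delta x,y+\Delta y)+o(1),$$
Lemma 4.1(ii) shows that $Z=\mathcal REV$ has the same limit.

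By (3.2), we have $AZ+gV\le\eta$. Taking $c=0$ and summing by parts, we obtain, in the sense of distributions,
$$0\le(1-\mu)v_x\le v_y\le(1+\lambda)v_x,\qquad \tfrac12\sigma^2y^2v_{yy}+rxv_x\le K .$$
Thus $v_{yy}\le K/y^2$, and boundedness gives $v_y\le K/y$. With $a=2rx/((1+\lambda)\sigma^2)$ and a suitable $K'$, the same inequalities show that $(v_y-K'/x)e^{-a/y}$ is nonincreasing in $y$. It tends to zero as $y\to0$, so $v_y\le K'/x$.

Hence $|Dv|\le K/(x+y)$, and $v$ extends continuously to $\mathcal D\setminus\{0\}$. By Proposition 4.2(ii), it also extends continuously to the origin, with $v(0)=0$. By monotonicity, the convergence is locally uniform in the interior.

To reach the boundary, average $g_2V\ge-\eta$ over a vertical segment of length $\epsilon$. The averages of $V$ have $x$-differences at most $K/\epsilon$. Doing the same with $g_1$ on horizontal segments, we get
$$V(x+\epsilon^2,y)\le V(x,y+\epsilon)+K\epsilon+o(1),\qquad V(x,y+\epsilon^2)\le V(x+\epsilon,y)+K\epsilon+o(1).$$
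These inequalities bound $V$ by nearby interior values, from above on the outer sides except at $X^*$, and from below on the axes. Monotonicity gives the opposite bounds. The stated convergence follows, and $Z\to v$ locally uniformly in $\{0<y<\bar y\}$.

*Supersolution property.* Since $AZ\le K$ and $D_y^-Z=C$ at the top, we have $v_y\ge C-K(\bar y-y)$ for $y\ge\bar y/2$. So any test function touching $v$ from below on the top side has $\phi_y\ge C$.

Now let $\phi$ touch $v$ strictly from below at $\hat X$, where $\hat x>0$ and $0<\hat y<\bar y$. If $\hat x=\bar x$, we may assume $\phi_x(\hat X)<C$. The local minimum points of $V-\phi$ tending to $\hat X$ are then interior nodes. This gives $L_1\phi,L_2\phi\ge0$ at $\hat X$.

For $L_0$, let $\chi$ be a smooth probability density supported close to $1$, and set
$$v^\chi(x,y)=\int\chi(t)v(x,ty)\,dt,\qquad V^\chi(x_i,y)=y^{-1}\sum_j\chi(y_j/y)V_{ij}\,\Delta y .$$
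The operators $y\partial_y$ and $y^2\partial_{yy}$ commute with dilations, and $Z-V\to0$ locally uniformly. So, for each $c$, summation by parts in $AZ+gV\le\eta$ gives
$$\tfrac12\sigma^2y^2V^\chi_{yy}+byV^\chi_y-\beta V^\chi+U(c)+(rx-c)^+D_x^+V^\chi-(rx-c)^-D_x^-V^\chi\le o(1),$$
uniformly for $0<i<M$ and $y$ close to $\hat y$. Also, $D_x^-V^\chi=C+o(1)$ at $i=M$.

This inequality is monotone in $V^\chi$. Evaluate it at a local minimum of $V^\chi-\phi$, which cannot have $i=M$. Letting $h\to0$ and then concentrating $\chi$ at $1$, we obtain $L_0\phi(\hat X)\ge0$. ∎

## 5. The subsolution property

We fix a subsequence as in Proposition 4.3. Let $v^*$ be the upper relaxed limit of $V$; it equals $v$ except possibly at $X^*$. Put $\nu_0=1/100$.

We say that $\phi$ is *violating* at $\hat X\neq0$ if it touches $v^*$ from above there and satisfies none of the alternatives of Definition 2.1. In that case
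$$\delta:=L_0\phi(\hat X)>0,\qquad L_1\phi(\hat X)>0,\qquad L_2\phi(\hat X)>0 .$$
We may assume that $\phi>v^*$ on $\mathcal D\setminus\{\hat X\}$ and, if $\hat y<\bar y$, that $\phi_y=C$ in a neighborhood of the top side. We shall add to $\phi$ constants that tend to zero with $h$.

Let $\hat y<\bar y$, and define
$$w=\frac{\phi-V}\tau,\qquad f=\frac{E\phi-EV}\tau,\qquad m=Rw,\qquad \psi=Rf .$$
Then $S\phi-SV=w+f-2\psi$. Consequently, at interior nodes near $\hat X$,
$$w+f\le2\psi+\delta+o(1),\quad\text{with equality where }SV\le\eta.\tag{5.1}$$

Let $T$ be the upward shift, and let $T_c$ be the shift by one column in the direction of $rx-c$. Put $\nu_c=\tau|rx-c|/\Delta x$ and $\nu_y=\tau by/\Delta y$. The definition of $E$ gives
$$f=(1-\beta\tau)w+\nu_y(Tw-w)+\min_c\{e_c(X)+\nu_c(T_cw-w)\}.\tag{5.2}$$
Here $e_c(X)\ge0$ is the amount by which $c$ fails to attain the maximum in $G\phi(X)$. Near $\hat X$ it tends, uniformly in $c$, to
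$$e_c=H(\hat x,\phi_x(\hat X))-U(c)-(r\hat x-c)\phi_x(\hat X)\ge0 .$$
If $\nu(\hat X)<\nu_0$, then $\nu_c+\nu_y+\beta\tau\le\nu_0$ in a fixed neighborhood of $\hat X$.

The next result is the core of the paper. It does not use (3.4).

PROPOSITION 5.1. *The function $v$ is a subsolution at every interior point $\hat X$ with $\nu(\hat X)<\nu_0$.*

*Proof.* Let $\phi$ be violating at $\hat X$. Set
$$s=\tfrac17,\qquad\theta=s^2-s\nu_0=\tfrac{93}{4900},\qquad \Upsilon V=(1-\theta)\mathcal RV+s\tau\,G\mathcal RV .$$
We place the contact between $V-\Upsilon V$ and $\phi-\Upsilon\phi$. Their scaled difference is
$$z=\frac{(\phi-\Upsilon\phi)-(V-\Upsilon V)}{\tau}=w-(1-\theta)m-s\min_c\{e'_c(X)+\nu_c(T_cm-m)\},\tag{5.3}$$
where $e_c'(X)\ge0$ is defined as $e_c(X)$ was, with $\mathcal R\phi$ in place of $\phi$. It too tends to $e_c$.

On a small fixed neighborhood $\mathcal B$ of $\hat X$, we have $\tau z\to\theta(\phi-v)$ uniformly. After adding a constant $o(1)$ to $\phi$, we may therefore assume that
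$$z\ge0\ \text{ on }\mathcal B,\qquad z(X_h)=0,\qquad X_h\to\hat X .$$

It follows that $w\ge0$ on the whole grid. Indeed, a negative minimum of $w$ would be attained in $\mathcal B$, where (5.3) would give $\min w\ge(1-\theta)\min w$. Hence $m,f,\psi\ge0$ as well.

We shall also use that $\alpha_{j\pm1}/\alpha_j=1+O(h)$ near $\hat X$. It implies that if $\xi-B\xi=\xi'$, then
$$(I-B)T^{\pm1}\xi=T^{\pm1}\xi'+O(h)\,|T^{\pm1}(\xi-\xi')| .\tag{5.4}$$

*Step 1: no transaction takes place at $X_h$.* Let $N=\mathcal RV$. Near $\hat X$ we have $N-V\to0$, so (5.4) gives $(I-B)g_iN=g_iV+o(1)$. By Lemma 4.1(iii),
$$g_1N\ge-o(1),\qquad g_2N\ge-o(1).\tag{5.5}$$

We recall an elementary interpolation inequality. If the second differences of a sequence are at most $a\ge0$ within distance $n$ of an index, then its first differences at that index are bounded in absolute value by $\mathrm{osc}/n+na$. We apply it along columns with $n=\lfloor h^{-1/2}\rfloor$, noting that $\alpha_j$ is of order $1/h$.

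Since $BN=N-V=o(1)$ and the oscillation of $N$ is $o(1)$, we get $D_y^\pm N=o(h^{-1/2})$. Next let $P=D_x^-N=RD_x^-V$. Proposition 4.2(i) and (5.5) give
$$-o(1)\le P\le o(h^{-1/2}),\qquad BP=P-D_x^-V\le o(h^{-1/2}).$$
A second application yields $TP-P=o(1)$. Consequently $D_y^\pm N$ changes by $o(1)$ between adjacent columns, and $\tau D_y^\pm GN=o(1)$. In particular,
$$D_y^\pm\Upsilon V=(1-\theta)D_y^\pm N+o(1).$$

Let $c$ be the maximizer in $GN$ at the left neighbor of a node. Using the same $c$ at the node itself, we find
$$\tau D_x^-GN\ge\nu_c(T_cP-P)-o(1),$$
where the error, due to the variation of $rx$, is $\tau\,o(h^{-1/2})$. Therefore
$$D_x^-\Upsilon V\ge(1-\theta-s\nu_c)P+s\nu_cT_cP-o(1).$$
Both coefficients are nonnegative. By (5.5), both $(1+\lambda)P$ and $(1+\lambda)T_cP$ are at least $D_y^+N-o(1)$. Hence $g_1\Upsilon V\ge-o(1)$.

Similarly, let $c$ be the maximizer at the right neighbor and $P'=D_x^+N$. Then $\tau D_x^+GN\le\nu_c(T_cP'-P')+o(1)$, which gives $g_2\Upsilon V\ge-o(1)$.

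At the minimum point $X_h$ we have $g_iz\le0$. Using Lemma 4.1(ii), we obtain
$$g_iV\ge g_i\Upsilon V+g_i(\phi-\Upsilon\phi)\ge\theta L_i\phi(\hat X)-o(1)>\eta\qquad(i=1,2).$$
Thus $SV(X_h)\le\eta$, and (5.1) is an equality at $X_h$.

*Step 2: a Harnack inequality.* For $\xi\ge0$, define
$$\Phi\xi=\min_c\{e_c+\nu_cT_c\xi\}\ge0 .$$
The coefficients of $\Phi$ are constant along each column. The operator is monotone, and
$$\Phi(t\xi)\ge t\,\Phi\xi\quad(0\le t\le1),\qquad \Phi(t\xi+a)\le t\,\Phi\xi+\nu_0a\quad(t\ge1,\ a\ge0).\tag{5.6}$$
Near $\hat X$, (5.2) and (5.3) give
$$(1-\nu_0)w+\Phi w-o(1)\le f\le w+\Phi w+\nu_0Tw+o(1),\tag{5.7}$$
$$s^2m-Bm=w-(1-s^2)m\ge\max\{0,\ s\,\Phi m-o(1)\}.\tag{5.8}$$

Let $X'$ be any node near $\hat X$, and define $\zeta$ relative to $X'$. By (5.8), we may apply (4.1) to $m$, with $a=s^2$, on the column of $X'$ and on the two adjacent columns. Together with (5.6), this gives
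$$Tm\le(1+o(1))\,m,\qquad \Phi m\ge\big(e^{-s|\zeta|}-o(1)\big)\Phi m(X'),\tag{5.9}$$
the second inequality holding on the column of $X'$. Now (5.8) and (4.2) yield, near $\hat X$,
$$\Phi m\le(2s+o(1))\,m+o(1).\tag{5.10}$$

Next, let $c$ attain the minimum in $\Phi m(X')$. On the column of $X'$, consider
$$\xi=m+e_c+\nu_cT_cm+\nu_0Tm-\psi .$$
By (5.4), (5.7) and $m-w=o(1/h)$, we have $\xi-B\xi\ge-o(1)$. Lemma 4.1(iii), (5.9) and (5.10) then give
$$\psi\le(1+2s+\nu_0+o(1))\,m+o(1).$$
Combine this with (5.1) and with $f\ge(1-\nu_0)w-o(1)$. Since $2(1+2s+\nu_0)/(2-\nu_0)<4/3$, we conclude that
$$(1-s^2)\,m\le w\le\tfrac43m+\delta\qquad\text{near }\hat X.\tag{5.11}$$

*Step 3: the contradiction.* At $X_h$, the equality $z=0$ gives $w\le(1-\theta)m+s\,\Phi m+o(1)$. By (5.6), (5.9) and (5.11),
$$\Phi w\le\tfrac43\Phi m+\nu_0\delta,\qquad Tw\le(\tfrac43+o(1))\,m+\delta .$$
So (5.7) yields, at $X_h$,
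$$w+f\le\big(2-2\theta+\tfrac43\nu_0+o(1)\big)m+\big(2s+\tfrac43\big)\Phi m+2\nu_0\delta+o(1).\tag{5.12}$$

For a lower bound on $\psi$, let $\xi=\psi-(1-\nu_0)m$. By (5.6), (5.7) and (5.11),
$$\xi-B\xi\ge\Phi w-o(1)\ge(1-s^2)\Phi m-o(1).$$
Lemma 4.1(iii) gives $\xi\ge-o(1)$. We may thus apply (4.2) with $a=1$, using (5.9), to obtain
$$\psi\ge(1-\nu_0)m+(1-s-o(1))\,\Phi m-o(1)\qquad\text{at }X_h.\tag{5.13}$$

Inserting (5.12) and (5.13) in the equality (5.1), we get
$$(1-2\nu_0)\,\delta\le\big(\tfrac{10}3\nu_0-2\theta+o(1)\big)m+\big(4s-\tfrac23+o(1)\big)\Phi m+o(1).$$
Here $\frac{10}{3}\nu_0-2\theta=\frac1{30}-\frac{93}{2450}<0$ and $4s-\frac23=-\frac2{21}<0$. Since $m,\Phi m\ge0$, this contradicts $\delta>0$. ∎

At the boundary we use an ordinary contact point. It gives a weaker inequality, which we then improve by changing the normal derivative of $\phi$.

LEMMA 5.2. *Assume (3.4). Let $\phi$ be violating at a point $\hat X\ne0$ with $\hat y<\bar y$ and $\nu(\hat X)<\nu_0$. If $\hat x=\bar x$, assume also (3.5). Let $c^*$ be the maximizer in $H(\hat x,\phi_x(\hat X))$, and put $d=r\hat x-c^*$. Then, at $\hat X$,*
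$$(1-\mu)L_0\phi\le2\,(d^+L_1\phi+d^-L_2\phi).\tag{5.14}$$

*Proof.* Normalize $\phi$ so that $w\ge0$ and $w(X_h)=0$, where $X_h=(x_i,y_j)\to\hat X$. Then $f,\psi\ge0$. As in Proposition 4.2(ii), $X_h$ is interior and $SV(X_h)\le\eta$. With $\Gamma=2\psi(X_h)+\delta$, (5.1) gives $f(X_h)=\Gamma+o(1)$.

On the column of $X_h$,
$$(1+2\alpha_l)\psi_l=f_l+\alpha_l(\psi_{l+1}+\psi_{l-1}).$$
Since $f_j>2\psi_j$, we must have $\alpha_j>1/2$, so $j\ge h^{-1/2}/K$. Let $n=\lfloor h^{-1/4}\rfloor$. For $|l-j|\le n$ we then have $\alpha_l\ge2/5$, and so $\psi_{l\pm1}\le\frac92\psi_l$. By (5.1),
$$w_{i,j+k}\le(9/2)^{|k|}\,(\Gamma+o(1))\qquad(|k|\le n).\tag{5.15}$$

Suppose first that $c^*\ge rx_i$. On column $i-1$, the inequality $g_2V\ge-\eta$ reads
$$w_{i-1,l}\le(1-\rho)w_{il}+\rho\,w_{i-1,l-1}+\frac{(1-\rho)\Delta x}{(1-\mu)\tau}\big(L_2\phi(\hat X)+o(1)\big),$$
where $\rho=\Delta x/(\Delta x+(1-\mu)\Delta y)$. By (3.4), $\rho\le1/5$. Iterate $n$ times, using (5.15), $w_{ij}=0$ and $\rho^n/\tau\to0$. Since $\sum_{k\ge1}(9/10)^k=9$, we get
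$$w_{i-1,j}\le9\Gamma+\frac{\Delta x}{(1-\mu)\tau}L_2\phi(\hat X)+o(1).$$
If $c^*<rx_i$ and $i<M-1$, we use $g_1V\ge-\eta$ on column $i+1$ and iterate upwards. This gives the same bound for $w_{i+1,j}$, with $L_1$ in place of $L_2$.

In both cases, choosing $c=c^*$ in (5.2) yields
$$\Gamma\le9\nu_0\Gamma+\frac{d^+L_1\phi+d^-L_2\phi}{1-\mu}+o(1).\tag{5.16}$$
Since $\Gamma\ge\delta$, (5.14) follows.

It remains to exclude the case in which $i=M-1$ and $c^*<rx_i$ along a subsequence. On that column, $D_x^+V=C<U'(rx_i)$. So $GV$ does not change if we restrict $c$ to $[rx_i,\bar c]$. Make the same restriction in $G\phi$. Since $\phi_x(\hat X)\ge U'(c^*)>U'(r\bar x)$, the maximizer becomes $rx_i$, whose drift is zero, and $\delta$ can only increase. The argument above then gives (5.16) with $d=0$, which is absurd. ∎

PROPOSITION 5.3. *Assume (3.4). Then $v^*$ is a subsolution at every boundary point $\hat X\ne0$ with $\nu(\hat X)<\nu_0$, provided that (3.5) holds when $\hat x=\bar x$.*

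*Proof.* Suppose that $\phi$ is violating at $\hat X$.

*(i) The top side, including its corners.* Close to $\hat X$, add $\epsilon(\bar y-y)-k(\bar y-y)^2$ to $\phi$, where $\epsilon>0$ is small and fixed and $k$ is arbitrary. The new function is still violating, and its value and gradient at $\hat X$ do not depend on $k$.

The maximum of $V-\phi$, normalized to zero, is attained at an interior node where $SV\le\eta$. So (4.4) holds there. Since $EV\le E\phi$, (4.3) and (4.4) give
$$\tfrac12\sigma^2\bar y^2\phi_{yy}\ge\beta\phi-2H(\hat x,\phi_x)-2b\bar y\phi_y\qquad\text{at }\hat X .$$
This is false for large $k$.

*(ii) The vertical sides, with $0<\hat y<\bar y$.* At $\hat X$ we have
$$p_1:=\frac{\phi_y}{1+\lambda}<\phi_x<p_2:=\frac{\phi_y}{1-\mu}.$$
Put $p_0=U'(r\hat x)\in(0,\infty]$. The derivative of the convex function $H(\hat x,\cdot)$ is the drift $d$. It is continuous, nonpositive below $p_0$, and nonnegative above $p_0$.

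Replace $\phi_x(\hat X)$ by a number $p$ that moves towards the point of $[p_1,p_2]$ nearest to $p_0$. Along the way, $L_0$ does not decrease and $L_1,L_2$ stay positive. If $\hat x=\bar x$, then $p$ stays above $C$, by (3.5). Finally, the right side of (5.14) tends to zero. We fix $p$ on this path so that (5.14) fails.

Let $t$ be the distance to the side, and let $\omega_\epsilon(t)=\epsilon(1-e^{-t/\epsilon})$. Add to $\phi$ the multiple of $\omega_\epsilon(t)$ that changes $\phi_x(\hat X)$ into $p$, and call the result $\phi^\epsilon$. As $\epsilon\to0$, the function $v-\phi^\epsilon$ has local maximum points $X_\epsilon\to\hat X$. At these points $\phi_x^\epsilon$ lies, up to $o(1)$, between $\phi_x(\hat X)$ and $p$. Hence $\phi^\epsilon$, plus a small constant, is violating at $X_\epsilon$.

If $X_\epsilon$ is interior, this contradicts Proposition 5.1. If $X_\epsilon$ is on the side, then $\phi^\epsilon_x(X_\epsilon)=p+o(1)$, and this contradicts Lemma 5.2.

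*(iii) The $x$-axis.* Here neither $L_0\phi(\hat X)$ nor $d$ depends on $\phi_y$. Move $\phi_y(\hat X)$ towards $(1+\lambda)\phi_x$ if $d\ge0$, and towards $(1-\mu)\phi_x$ otherwise, until (5.14) fails. Realize this change by adding a multiple of $\omega_\epsilon(y)$ to $\phi$.

Since $y\omega_\epsilon'$ and $y^2\omega_\epsilon''$ are $O(\epsilon)$, we again obtain violating functions at points $X_\epsilon\to\hat X$. If $X_\epsilon$ is on the axis, this contradicts Lemma 5.2. Otherwise it contradicts Proposition 5.1 or (ii). ∎

## 6. Convergence

*Proof of Theorem 3.1.* Take $\Psi=k_0+k_1\ell$, with $k_1$ large and then $k_0$ large. Then $F\Psi>0$ and $\Psi_x,\Psi_y>C$. Proposition 2.2(b), with $t\to0$, shows that the truncated problem has at most one solution.

For any subsequence as in Proposition 4.3, the same comparison applies to $v^*$ and $v$, by Propositions 4.3, 5.1 and 5.3. It gives $v^*\le v$. So the convergence is uniform on $\mathcal D$, and $v$ is a solution. By uniqueness, the whole family converges. ∎

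*Proof of Theorem 3.2.* We use the following facts from Tourin and Zariphopoulou (1994, Propositions 2.1 and 2.2 and Theorem 3.2). The function $u\ge0$ is concave, continuous and strictly increasing in $x$. Inside the solvency region, it is a viscosity solution of (1.1) with $\bar c=\infty$. In addition, the frictionless problem gives $u(0)=0$ and $u\le K(1+\ell)^\gamma$ on the quadrant.

Choose $q\in(\gamma,1)$ with $\beta>\beta_q$, and let $\Psi=k(1+\ell)^q$. Maximizing a quadratic in $\kappa y/(1+\ell)$ gives
$$rx\Psi_x+by\Psi_y+\tfrac12\sigma^2y^2\Psi_{yy}\le\beta_q\Psi .$$
For $k\ge1$, the growth condition on $U$ gives
$$\sup_{c\ge0}\{U(c)-c\Psi_x\}\le K\big(1+\Psi_x^{-\gamma/(1-\gamma)}\big)\le K(1+\ell)^\gamma .$$
We can therefore fix $k$ so that $F\Psi>0$ on the quadrant, for every $\bar c$.

Let $v$ be any subsequential limit for a given $\Lambda$. In the rest of the proof, $K$ is independent of $\Lambda$ and of the subsequence.

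*Upper bound.* Proposition 4.2(ii) gives $v\le8U(\bar c)/\beta\le K\Lambda^\gamma$. The condition $\nu(X^*)<1$ implies
$$\frac{\tau}{\Delta x}\,r\Lambda+\frac{\tau}{\Delta y}\,b\Lambda<1 .$$
Once $\bar c\le r\Lambda/200$, it follows that $\nu<\nu_0$ on $[0,\Lambda/200]^2$. By Propositions 5.1 and 5.3, $v$ is a subsolution there, except at the origin. The function $u$ remains a supersolution when consumption is bounded. Proposition 2.2(a), applied on this square with $t=K\Lambda^{\gamma-q}$, gives
$$v\le u+K\Lambda^{\gamma-q}\Psi .$$

*Lower bound.* Fix a large $n$. A function touching $u$ from above at an interior point of $[0,n]^2$ satisfies
$$\phi_x\ge u(x+1,y)-u(x,y),$$
and the right side has a positive lower bound on this square. For large $\Lambda$, the constraint $c\le\bar c$ is therefore inactive, and $u$ is a subsolution at such points. On the $x$-axis and on the $y$-axis, the hypothesis on $u$ gives $L_1\phi\le0$ and $L_2\phi\le0$, respectively.

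The function $v\ge0$ is a supersolution by Proposition 4.3. So Proposition 2.2(a), with $t=Kn^{\gamma-q}$, gives
$$u\le v+Kn^{\gamma-q}\Psi\qquad\text{on }[0,n]^2$$
for all large $\Lambda$. Letting $\Lambda\to\infty$ and then $n\to\infty$ completes the proof. ∎

## 7. Conclusions

Under the stated restrictions, the splitting scheme of Tourin and Zariphopoulou has the correct limit with a time step of the order of the mesh size, although it is not monotone. The gradient constraints pass to the transform $V-\Upsilon V$, and contact with this transform gives the Harnack inequality (5.11), which takes the place of monotonicity.

Our theorems cover every fixed point and every output accepted by a stopping test with tolerance $o(\Delta t)$. We have not proved that the iteration terminates, that its fixed point is unique, or that the computed free boundaries converge. The constant $1/100$ has not been optimized, and condition (3.4) is used only at the boundary. We do not know whether Theorem 3.1 holds for all Courant numbers below one.
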